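# Hyper-Exponential Distributed Resource Allocation With Bounded Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—Continuous-time algorithms for distributed resource allocation have beaten the exponential rate by means of non-Lipschitz feedback or unbounded gains. This paper shows that neither is necessary. For smooth strongly convex costs with coupled linear equality constraints, a gradient-only dynamics is constructed on any connected undirected network with a common clock. Its right-hand side is globally Lipschitz, uniformly in time. From every initial state, the state stays bounded and the allocation converges exponentially. Suppose in addition that the Hessians are Hölder continuous, that the Hölder parameters and a bound on the solution are known, and that the auxiliary states start exactly at zero. Then the convergence is doubly exponential from every initial allocation. For economic dispatch, a matching lower bound is proved for Lipschitz gradient dynamics of arbitrary state dimension. With Hölder Hessians on a graph of diameter $D$, accuracy $\varepsilon\to0$ costs an integrated gain $\Theta(D\ln\ln(1/\varepsilon))$. The corresponding law is obtained for general moduli of continuity, and it determines exactly when bounded gain permits a hyper-exponential rate.

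**Index Terms**—Bounded gain, distributed resource allocation, hyper-exponential convergence, lower bound, reversible computation.

## I. Introduction

### A. Motivation and Related Works

In distributed resource allocation, agents minimize a sum of private costs under a coupled constraint while communicating only with their neighbors. Continuous-time designs fall into three categories according to the source of their speed.

The first category uses Lipschitz dynamics with fixed gains and converges asymptotically or exponentially; see, e.g., [2]. The second uses non-Lipschitz feedback to obtain finite-time or fixed-time convergence [3], [4]. The third uses growing gains, as in prescribed-time control [5]. In this category, Lin, Wang, Li and Yu [1] obtained the hyper-exponential rate $e^{-dt^2}$ without requiring a feasible initial allocation.

A continuous-time rate can be changed at will by changing the clock [6]. The dynamics of [1], for instance, is a time-invariant system run on the clock $t^2/2$. The substantive question is therefore how fast the problem can be solved *with a given gain*.

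Rates that are invariant under time rescaling were defined in [7], and the known speed limits are exponential. Muehlebach and Jordan [8] derive such limits for time-normalized autonomous dynamics by linearization. Abdel Aal *et al.* [9] show that a trajectory with $\|\dot z\|\le G(t)\|z\|$ contracts at best by the factor $\exp(-\int G)$, and call $\int G$ the gain budget. Both limits presuppose that the target is an equilibrium. An optimization algorithm, however, needs only its output to converge.

The closest positive results lie outside this setting. Davidenko's flow $\dot x=-\nabla^2f(x)^{-1}\nabla f(x(0))$ reaches a minimizer at $t=1$ [10], but it is centralized and needs exact Hessians. Superlinear distributed methods exist in discrete time [11], and iterations can be simulated by differential equations [12]. But an iteration overwrites its old iterate, whereas a Lipschitz flow is invertible. Erasing an unknown value to accuracy $\varepsilon$ costs a budget of order $\ln(1/\varepsilon)$, which brings back the exponential rate.

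### B. Contributions

1) A distributed gradient dynamics with constant gain is constructed whose allocation converges faster than exponentially (Theorem 1). With Hölder Hessians the rate is doubly exponential, and hence faster than $e^{-dt^2}$ for every $d$. The design uses known bounds on the data, a spanning tree and a common clock. The auxiliary states start at zero, while the initial allocation is arbitrary. Some exact initialization is unavoidable (Theorem 2).

2) A lower bound is proved for economic dispatch (Theorem 3). It covers nonlinear time-varying Lipschitz dynamics that evaluate gradients along a continuum of points, and it assumes no equilibrium. If the Hessians have a modulus of continuity $\omega$ with $\omega(0+)=0$, the optimal budget as $\varepsilon\to0$ is
$$\Theta\left(D\int_\varepsilon^1\frac{dr}{r\ln(e+1/\omega(r))}\right).$$

3) For economic dispatch, a uniform hyper-exponential rate is attainable with bounded gain if and only if $\omega(r)\le\exp(-a\sqrt{\ln(1/r)})$ near zero for some $a>0$ (Corollary 1). When no modulus is imposed, the order $t^2$ in the exponent of [1] is optimal for a linearly growing gain.

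The main device is a Lipschitz solver whose answer is *exactly* independent of its starting point, within a ball around the solution. The old iterate can then be recomputed from the new one and subtracted, so it need not be erased.

Several ingredients are borrowed. Uncomputation is due to Bennett [13], zooming quantizers appear in [14], and covers by $d+1$ families of cubes are classical [15]. The lower bound adapts the hybrid argument of [16], a propagation estimate of Lieb–Robinson type [17], and the alternation between distant agents in [18].

## II. Preliminaries

### A. Notations and Definitions

A *register* is a vector-valued state variable. The norm of a register is Euclidean, and the norm of a list of registers is the largest norm in the list. The map $\mathrm{sat}_a$ projects each register onto the ball of radius $a$ about zero.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ for which $\omega(r)/r$ is nonincreasing. Put $\varphi(u)=\ln(e+1/\omega(e^{-u}))$ and
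$$J_\omega(\varepsilon)=\int_\varepsilon^1\frac{dr}{r\ln(e+1/\omega(r))}=\int_0^{\ln(1/\varepsilon)}\frac{du}{\varphi(u)}.$$
For $a\ge0$ we have
$$1\le\varphi(u)\le\varphi(u+a)\le\varphi(u)+a. \tag{1}$$
In particular, $J_\omega(\varepsilon)\to\infty$ as $\varepsilon\to0$.

**Lemma 1 (A solver that forgets its hint):** Fix $d\ge1$, $0<\mu<l$, $K\ge1$ and $0<\eta\le1$. There are positive constants $K_1,\nu_0,C_1$ and a procedure made of finitely many globally Lipschitz operations and oracle calls, all depending only on these parameters, with the following property.

Let $g$ be the gradient of a $C^2$ function on $\mathbb R^d$, with $\mu I\preceq\nabla g\preceq lI$ and $g(u^*)=0$. Suppose $\|\nabla g(u)-\nabla g(u^*)\|\le M$ for $\|u-u^*\|\le2$. Let the oracle be a function $\tilde g$ with $\|\tilde g-g\|\le\nu\le\nu_0$ on the ball $\|u-u^*\|\le K_1$.

Then, for all inputs ("hints") $y$ with $\|y-u^*\|\le K$, the calls lie in this ball and the output is one and the same point $\hat u$. Moreover,
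$$\|\hat u-u^*\|\le\min\{\eta,\;C_1(M+\nu)\}.$$

*Proof:* Set $\rho=\min\{\eta/2,\,1/(20(d+1))\}$, $K_1=K+\sqrt d+1$ and $\nu_0=\min\{1,\mu\rho/2\}$.

*1) Gradient steps.* In the ball, the step $u^+=u-\tilde g(u)/l$ satisfies
$$\|u^+-u^*\|\le(1-\mu/l)\|u-u^*\|+\nu/l.$$
The ball is therefore invariant. A fixed number of steps defines a map $\Gamma$ with $\|\Gamma(u)-u^*\|\le\rho$ on the ball.

*2) A Newton step.* Given $u$ in the ball, let $\bar u=\Gamma(u)$. Form the matrix with columns $\tilde g(\bar u+\mathbf e_r)-\tilde g(\bar u)$, where $\mathbf e_r$ are the coordinate vectors. Let $\hat H$ be its Frobenius projection onto the convex set of symmetric matrices between $\mu I$ and $lI$. Then $\|\hat H-\nabla g(u^*)\|\le\sqrt d(M+2\nu)$. Define
$$\mathcal T(u)=\bar u-\mathrm{sat}_\rho\big(\hat H^{-1}\mathrm{sat}_{l+1}(\tilde g(\bar u))\big).$$
The product is a globally Lipschitz operation, since both factors are bounded and Lipschitz in the oracle values. The inner saturation is inactive, and
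$$\|\tilde g(\bar u)-\hat H(\bar u-u^*)\|\le\nu+M\rho+\sqrt d(M+2\nu)\rho .$$
The outer saturation is nonexpansive and fixes $\bar u-u^*$. Hence, for a suitable $C_1$,
$$\|\mathcal T(u)-u^*\|\le\min\{2\rho,\;C_1(M+\nu)\}. \tag{2}$$

*3) Rounding.* For $j=0,\dots,d$, let $o_j=j/(d+1)$ and
$$\mathrm{dep}_j(u)=\min_r\,\mathrm{dist}\big(u_r,\;o_j+\tfrac12+\mathbb Z\big).$$
This is the depth of $u$ inside its cell of the lattice $(o_j+\mathbb Z)^d$, and it is $1$-Lipschitz. Each of the $d$ coordinates is closer than $1/(2(d+1))$ to the cell walls of at most one lattice. Thus $\max_j\mathrm{dep}_j(u)\ge10\rho$.

Let $Q_j$ round each coordinate to the nearest point of $o_j+\mathbb Z$, except within distance $\rho$ of a wall, where it interpolates linearly. The map $Q_j$ is globally Lipschitz and moves points by at most $\sqrt d/2$.

*4) Blending.* Compute
$$u^j=\mathcal T(Q_j(\Gamma(y))),\qquad a_j=\max\{0,\;\mathrm{dep}_j(u^j)-4\rho\},$$
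and return
$$\hat u=u^0+\frac{\sum_ja_j\,\mathrm{sat}_1(u^j-u^0)}{\max\{\rho,\sum_ja_j\}}.$$
This is globally Lipschitz in $u^0,\dots,u^d$. Every $Q_j(\Gamma(y))$ lies in the ball, so every $u^j$ obeys (2). Hence some $a_j\ge4\rho$, the saturations are inactive, and $\hat u=\sum_j a_ju^j/\sum_j a_j$. The error bound follows from (2).

If $\mathrm{dep}_j(u^*)\le2\rho$, then $a_j=0$ for every admissible hint. If $\mathrm{dep}_j(u^*)>2\rho$, then $Q_j(\Gamma(y))=Q_j(u^*)$, so neither $u^j$ nor $a_j$ depends on $y$. Therefore $\hat u$ does not depend on $y$. ■

### B. Problem Formulation

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, must solve
$$\min\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N(B_ix_i-b_i)=0, \tag{3}$$
where $x_i\in\mathbb R^{n_i}$, $n_i\le n$ and $B_i\in\mathbb R^{m\times n_i}$. Let $\mathcal N_i$ consist of agent $i$ and its neighbors, and let $l$ be the smoothness constant of Assumption 3 below.

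**Definition 1:** A *distributed gradient dynamics with gain $G(t)$* is a system
$$\dot z_i=F_i\big(t,\;(z_j)_{j\in\mathcal N_i},\;\nabla f_i(\pi_i(t,z_i))/l\big). \tag{4}$$
Here $z_i$ is a finite list of registers, one of which is the allocation $x_i$. For each $t$, the map $F_i$ is $G(t)$-Lipschitz in its other arguments, and the *probe* $\pi_i$ is $1$-Lipschitz. The functions $F_i,\pi_i,G$ are piecewise continuous in $t$ and do not depend on the costs. The *budget* is $\mathcal B(t)=\int_0^tG(s)\,ds$.

The budget is invariant under a change of clock. The dynamics of [1] has the form (4) with $G(t)$ proportional to $t$.

### C. Assumptions

**Assumption 1:** $\|B_i\|\le\beta$ and $N^{-1}\sum_iB_iB_i^T\succeq\sigma I$, with $\sigma>0$.

**Assumption 2:** The graph is undirected and connected, with diameter $D$.

**Assumption 3:** Each $f_i$ is $C^2$ and $\mu I\preceq\nabla^2f_i\preceq lI$, with $0<\mu<l$.

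These are essentially the assumptions of [1]. They give a unique saddle point $p^*=(x_1^*,\dots,x_N^*,\lambda^*)$, with $\nabla f_i(x_i^*)+B_i^T\lambda^*=0$. They also make the closed loop (4) globally $G(t)$-Lipschitz.

**Assumption 4:** $\|p^*\|\le R$, and $\|\nabla^2f_i(u)-\nabla^2f_i(u')\|\le\omega(\|u-u'\|)$ for $u\ne u'$, where $R>0$ and $\omega$ is a modulus.

The choice $\omega\equiv l$ places no further restriction on the Hessians. The bounds in these assumptions are available to the designer. Below, $c$ and $c_0$ denote positive constants depending only on $\mu,l,\beta,\sigma,m,n$. Constants $C$ may also depend on the graph, $\omega$ and $R$. The values of $c$ and $C$ may change between occurrences.

## III. Algorithm and Main Results

Fix a root agent and a breadth-first spanning tree. The root holds the multiplier $\lambda$, and $p=(x_1,\dots,x_N,\lambda)$.

A *program* with input $p$ is a finite sequence of steps. In each step, every agent executes at most one instruction $r:=\Phi$, which fills a fresh scratch register of its own. An instruction may read input registers and scratch registers filled in earlier steps. It is of one of two kinds:

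- a globally Lipschitz map, independent of the costs, of registers held by the agent and its neighbors;
- the gradient $\nabla f_i$ at one of the agent's own registers.

The output is a list of scratch registers with the same shapes and owners as $p$. The following lemma is proved in Section IV-A.

**Lemma 2 (Network solver):** Let Assumptions 1–3 hold and put $q=1/32$. For every $h>0$ there is a program $A_h$ such that
$$\|A_h(p)-p^*\|\le q\|p-p^*\|+2qh\quad\text{for all }p. \tag{5}$$
If Assumption 4 also holds, there is a point $P(h)$ such that
$$A_h(p)=P(h)\ \text{ whenever }\|p-p^*\|\le h,\qquad\|P(h)-p^*\|\le h\min\{q,c_0\omega(h)\}. \tag{6}$$
The program has at most $cD$ steps and at most $c$ scalar variables per agent, and its instructions are $c$-Lipschitz. Its registers and its number of steps do not depend on $h$.

Programs are turned into flows as follows. Divide time into slots of length $T_0$. Let $\chi$ be a smooth $T_0$-periodic pulse with $0\le\chi\le2/T_0$, which has integral one over each slot and vanishes at its ends. Running
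$$\dot y=\pm\chi(t)\,\Phi \tag{7}$$
for one slot, with the arguments of $\Phi$ held constant, performs $y\leftarrow y\pm\Phi$ exactly.

Let $v$ be an extra list of registers shaped like $p$. The operation $v\leftarrow v+A(p)-p$ is performed in three passes. First run the program $A$, *adding* the value of each instruction to its register. Then add the output minus $p$ to $v$. Finally run the steps in reverse order, *subtracting* each value. The last pass restores every scratch register to its former content, whatever that content was.

Define
$$h_1=2R,\qquad h_{k+1}=2h_k\min\{q,c_0\omega(h_k)\}, \tag{8}$$
and write $A^k=A_{h_k}$ for $k\ge1$ and $A^0\equiv0$.

The algorithm runs in periods $[kT,(k+1)T]$, padded with idle slots where needed. In period $0$, each agent uses a further register $y_i$ to perform $y_i\leftarrow y_i+x_i$ and then $x_i\leftarrow x_i-y_i$. The register $y_i$ is never used again. Period $k\ge1$ consists of
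$$v\leftarrow v+A^k(p)-p, \tag{9a}$$
$$p\leftarrow p+v, \tag{9b}$$
$$v\leftarrow v+A^{k-1}(p)-p, \tag{9c}$$
$$\dot v=-\chi v,\quad\dot r=-\chi r\quad\text{for }\lceil\ln(96\Lambda^2)\rceil\text{ slots}. \tag{9d}$$
Here $r$ lists all scratch registers. Also $\Lambda=(1+L)^{n_s}$, where $n_s$ is the number of steps of $A_h$ and $L\ge\max\{2,l\}$ bounds the Lipschitz constants of its instructions.

Take $T_0=2L$. Then (9) is a distributed gradient dynamics with gain $G\equiv1$, period $T\le cD$, and at most $c$ scalar states per agent. The probe selects the register whose gradient is currently needed.

**Remark 1:** Put $P_0=0$ and $P_k=P(h_k)$. Under Assumption 4, suppose that period $k$ starts with $p=P_{k-1}$, $v=0$ and $r=0$. Step (9a) gives $v=P_k-P_{k-1}$, and (9b) gives $p=P_k$. By (6), the coarser solver recovers $P_{k-1}$ from $P_k$, so (9c) returns $v$ exactly to zero. The damping (9d) is needed only when the initialization or Assumption 4 fails. As $k$ grows, only the rounding mesh shrinks; the slopes and the pulse frequency stay fixed.

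## IV. Convergence Analysis

### A. Analysis of the Network Solver

*Proof of Lemma 2:* Broadcasting from the root takes at most $D+1$ steps and one register per agent. So does averaging toward the root: each agent forms the convex combination of its own value and its children's subtree averages, weighted by subtree sizes. These instructions are $1$-Lipschitz.

Let $\xi_i(\lambda)$ be the zero of $\nabla f_i(\cdot)+B_i^T\lambda$. It is $(\beta/\mu)$-Lipschitz in $\lambda$. Define
$$\gamma(\lambda)=\frac1N\sum_i\big(b_i-B_i\xi_i(\lambda)\big).$$
This is a gradient map with zero $\lambda^*$, and
$$\nabla\gamma(\lambda)=\frac1N\sum_iB_i\,\nabla^2f_i(\xi_i(\lambda))^{-1}B_i^T \tag{10}$$
lies between $\mu_0I$ and $l_0I$, where $\mu_0=\sigma/l$ and $l_0=\beta^2/\mu$.

*1) Exactness at scale $h=1$.* Take the procedure of Lemma 1 with dimension $m$, curvature bounds $\mu_0,l_0$, $K=1$ and $\eta=q/(2+2\beta/\mu)$. Call it the outer procedure, and let $K_1,\nu_0$ be its constants. The root runs it with hint $\lambda$.

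A call at $\lambda'$ is answered as follows. The root broadcasts $\lambda'$. Agent $i$ applies Lemma 1 to the exact oracle $\nabla f_i(\cdot)+B_i^T\lambda'$, with hint $x_i$ and parameters
$$K=1+\beta K_1/\mu,\qquad\eta=\min\{q/2,\nu_0/\beta\}.$$
Denote its output by $\hat\xi_i(\lambda')$. The network returns $\tilde\gamma(\lambda')=N^{-1}\sum_i(b_i-B_i\hat\xi_i(\lambda'))$. When the outer procedure outputs $\hat\lambda$, one more broadcast and local solve give
$$S_1(p)=\big(\hat\xi_1(\hat\lambda),\dots,\hat\xi_N(\hat\lambda),\hat\lambda\big).$$
This program is defined for every input and does not use $\omega$ or $R$.

Now let Assumption 4 hold and let $\|p-p^*\|\le1$. If $\|\lambda'-\lambda^*\|\le K_1$, then $\|x_i-\xi_i(\lambda')\|\le1+\beta K_1/\mu$. By Lemma 1 with $M=2\omega(1)$, the point $\hat\xi_i(\lambda')$ does not depend on $x_i$, and
$$\|\hat\xi_i(\lambda')-\xi_i(\lambda')\|\le\min\{q/2,\;\nu_0/\beta,\;c\,\omega(1)\}.$$
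On this ball, $\tilde\gamma$ is therefore a function independent of $p$, and it lies within $\min\{\nu_0,c\,\omega(1)\}$ of $\gamma$. By (10), the outer constant $M$ can be taken to be $\beta^2\mu^{-2}\omega(2\beta/\mu)\le c\,\omega(1)$.

Lemma 1 now shows that all outer calls stay in the ball and that $\hat\lambda$ does not depend on $p$. It also gives
$$\|\hat\lambda-\lambda^*\|\le\min\{q/(2+2\beta/\mu),\;c\,\omega(1)\}.$$
Since $\xi_i$ is $(\beta/\mu)$-Lipschitz, $S_1$ satisfies (6) with $h=1$.

*2) Other scales.* The instance with costs $h^{-2}f_i(h\,\cdot)$ and demands $b_i/h$ has the same curvature bounds, saddle point $p^*/h$, and modulus $\omega(h\,\cdot)$. Apply step 1) to it and multiply every register by $h$.

The gradient instructions become $\nabla f_i$, and the residual instructions become $x\mapsto b_i-B_ix$. Every other instruction $\Phi$ becomes $h\Phi(\cdot/h)$, which has the same Lipschitz constant. The resulting program $S_h$ satisfies (6).

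*3) Global behavior.* Consider the primal–dual step
$$x_i^+=x_i-\frac{\nabla f_i(x_i)+B_i^T\lambda}{l},\qquad\lambda^+=\lambda-\frac sN\sum_i(b_i-B_ix_i).$$
We argue as in [19]. Put $X=\max_i\|x_i-\xi_i(\lambda)\|$ and $Y=\|\lambda-\lambda^*\|$. For $0<s\le1/l_0$,
$$Y^+\le(1-s\mu_0)Y+s\beta X,\qquad X^+\le\Big(1-\frac\mu l\Big)X+\frac{s\beta}{\mu}(l_0Y+\beta X).$$
For small $s$, the quantity $Y+\mu\mu_0X/(2\beta l_0)$ thus contracts by a fixed factor. It is equivalent to $\|p-p^*\|$ up to constants $c$. Hence at most $c$ iterations give a program $W$ with $\|W(p)-p^*\|\le q\|p-p^*\|$ for all $p$. Set
$$A_h(p)=W(p)+\mathrm{sat}_{2qh}\big(S_h(p)-W(p)\big).$$
This gives (5). Under Assumption 4 and for $\|p-p^*\|\le h$, the saturation is inactive, which gives (6).

Altogether the program uses at most $c$ broadcasts, averages and local instructions per agent. ■

### B. Convergence of the Whole System

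**Theorem 1 (Superexponential convergence with constant gain):** Let Assumptions 1–3 hold. The dynamics (9), which has gain $G\equiv1$ and period $T\le cD$, has the following properties.

a) From every initial state, the state is bounded and $x(t)\to x^*$ exponentially.

b) Let Assumption 4 also hold. Let $x(0)$ be arbitrary, and let all other registers have initial norm at most $\delta$. Then
$$\|x(t)-x^*\|\le h_k/2+C\,2^{-k}\delta\qquad(t\ge kT,\ k\ge1). \tag{11}$$

c) In b), let $\delta=0$. For $0<\varepsilon<1$, we have $\|x(t)-x^*\|\le\varepsilon$ whenever $t\ge cD\,J_\omega(\varepsilon)+C$. If $\omega(r)=Mr^\alpha$ with $0<\alpha\le1$, then
$$\|x(t)-x^*\|\le C\exp\big(-C^{-1}(1+\alpha)^{t/T}\big)\qquad(t\ge T). \tag{12}$$

*Proof:* Let $A^k(p;r)$ be the output of the forward pass when the scratch registers initially contain $r$, with $A^0(p;r)=0$. Induction on the steps gives
$$\|A^k(p;r)-A^k(\bar p)\|\le\Lambda\big(\|p-\bar p\|+\|r\|\big). \tag{13}$$
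Let $(p,v,r)$ be the state at the start of period $k$. After (9c), the scratch registers again contain $r$, while $p$ and $v$ have become
$$p'=v+A^k(p;r),\qquad\tilde v=A^{k-1}(p';r)-p. \tag{14}$$
Step (9d) multiplies $\tilde v$ and $r$ by a factor at most $1/(96\Lambda^2)$. Put $Y=\max\{\|v\|,\|r\|\}$. Primes denote values at the start of the next period.

*Part b).* By (6) and (8), $\|P_{k-1}-p^*\|\le h_k/2$ for all $k\ge1$. Since $h_k$ decreases, (6) also gives
$$A^{k-1}(P_k)=P_{k-1}; \tag{15}$$
for $k=1$ this holds by definition.

Put $X=\|p-P_{k-1}\|$. We claim that $\|A^k(p)-P_k\|\le X/4$. If $\|p-p^*\|\le h_k$, the left side vanishes. Otherwise $X\ge\|p-p^*\|/2$, and (5) and (6) bound the left side by
$$q\|p-p^*\|+3qh_k\le8qX=X/4.$$

Let $V=X+8\Lambda Y$. The claim and (13)–(15) give
$$X'\le X/4+2\Lambda Y=V/4,\qquad\|\tilde v\|\le\Lambda(X'+Y)+X\le3\Lambda V.$$
Also $\|r\|\le V$. Hence $8\Lambda Y'\le V/4$, and so $V'\le V/2$.

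Period $0$ leaves $x_i=-y_i(0)$, so $V\le9\Lambda\delta$ at time $T$. During period $k$, the register list $p$ moves only along the segment from its initial value to $p'$. Its distance from $p^*$ is therefore at most $h_k/2+18\Lambda2^{-k}\delta$. This bound decreases in $k$, which proves (11).

*Part a).* Use $X=\|p-p^*\|$ instead, and again put $V=X+8\Lambda Y$. For $k\ge2$, (5), (13) and (14) give
$$X'\le V/4+h_k,\qquad\|\tilde v\|\le qX'+2qh_{k-1}+\Lambda Y+X\le3\Lambda V+h_{k-1}.$$
Thus $V'\le V/2+2h_{k-1}$. Since $h_k\le2R\cdot16^{1-k}$, we obtain $V=O(2^{-k})$.

The instructions have Lipschitz constants and values at the origin that are bounded uniformly in $k$. Hence the registers also remain uniformly bounded within the periods.

*Part c).* Let $u_k=\ln(1/h_k)$ and $a_k=u_{k+1}-u_k$. By (8),
$$a_k=\ln\max\{16,\;1/(2c_0\omega(h_k))\}\ge\varphi(u_k)/c.$$
By (1),
$$J_\omega(h_{k+1})-J_\omega(h_k)\ge\frac{a_k}{\varphi(u_k)+a_k}\ge\frac1{1+c}.$$
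So $h_k\le\varepsilon$ once $k\ge cJ_\omega(\varepsilon)+C$, and the first statement follows from (11).

For $\omega(r)=Mr^\alpha$, put $a=(2c_0M)^{1/\alpha}$. Then $ah_{k+1}\le(ah_k)^{1+\alpha}$. Choose $k_0$ with $ah_{k_0}\le e^{-1}$. It follows that $ah_k\le\exp(-(1+\alpha)^{k-k_0})$ for $k\ge k_0$, which gives (12). ■

### C. Necessity of Exact Initialization

The next result is an application of the standard Grönwall and volume estimates; compare [9].

**Theorem 2:** Consider any dynamics (4), with $S$ scalar states in total, on any instance satisfying Assumptions 1–3.

a) For each $t\ge0$ and $\delta>0$, every closed ball of initial states of radius $\delta$ contains one with $\|x(t)-x^*\|\ge\delta e^{-\mathcal B(t)}$.

b) For almost every initial state, $\|x(k)-x^*\|\ge k^{-2}e^{-2S\mathcal B(k)}$ for all large integers $k$.

*Proof:* The flow map from time $0$ to time $t$ is a bijection, and both it and its inverse are $e^{\mathcal B(t)}$-Lipschitz.

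For a), take the image of the center, move its register $x_1$ away from $x_1^*$ by $\delta e^{-\mathcal B(t)}$, and flow backward.

For b), the image of a unit ball at time $k$ lies in a cube of side $2e^{\mathcal B(k)}$. The part of this cube where $\|x-x^*\|\le\varepsilon$ has volume at most $2^S\varepsilon e^{S\mathcal B(k)}$. Its preimage has volume at most $2^S\varepsilon e^{2S\mathcal B(k)}$. Take $\varepsilon=k^{-2}e^{-2S\mathcal B(k)}$, apply the Borel–Cantelli lemma, and cover the state space by countably many unit balls. ■

**Remark 2:** With bounded gain, the $\delta$-term in (11) cannot decay faster than exponentially. Hyper-exponential *stability* in the sense of [1] is likewise impossible. Theorem 1 is consistent with [8] and [9] because the scratch registers keep moving, so the optimum is not approached as an equilibrium of the full system. The required initialization is local and involves no information about the coupled constraint.

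## V. Application to the Smart Grid

Consider economic dispatch among $N$ generators. Measuring each output relative to its share of the load gives
$$\min\sum_if_i(x_i)\quad\text{s.t.}\quad\sum_ix_i=0,\qquad x_i\in\mathbb R. \tag{16}$$
This section shows that Theorem 1 is optimal for (16) on every connected graph.

**Theorem 3 (Lower bound):** Let Assumption 2 hold. Fix a dynamics (4), an initial state independent of the costs, and a time $t$. Suppose that $\|x(t)-x^*\|\le\varepsilon$ for all instances of (16) with $C^\infty$ costs satisfying Assumptions 3 and 4. Then
$$J_\omega(\varepsilon)\le C\,(1+\mathcal B(t)).$$
If $\omega(0+)=0$, then moreover
$$\mathcal B(t)\ge\frac D{80}\,J_\omega(\varepsilon)-C. \tag{17}$$
The constants do not depend on the dynamics or its dimension.

The proof hides small changes of the costs in windows where the probes have spent little time. Replacing $G(s)$ by $G(s)+e^{-s}$ adds at most one to the budget. Using the budget as the time variable, we may then assume $G\equiv1$.

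### A. The Hard Instances

Let $\kappa=(\mu+l)/2$. Call an instance *$w$-flat* if $f_i''=\kappa$ on $[x_i^*-w,x_i^*+w]$ for every $i$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$.

Given a $w$-flat instance, a set $U\subset\mathcal V$ and $\theta\in[0,1]$, *perturbing $U$* means replacing $f_i'(u)$, for $i\in U$, by
$$f_i'(u)+\kappa\theta H\,\psi\Big(\frac{u-x_i^*}{w}\Big),\qquad H=c_1w\min\{1,\omega(w)\},$$
where $c_1\le1/4$ is chosen below. The optimality conditions show that the new optimum is
$$x_i^*(\theta)=x_i^*+\theta H\big(|U|/N-\mathbf 1_{i\in U}\big). \tag{18}$$
The multiplier moves by at most $\kappa H$, and the new instance is $w'$-flat for every $w'\le w/4$.

All instances below arise from $f_i(u)=\kappa u^2/2$ and $w_0=\min\{1,R/(1+\kappa)\}$ by finitely many perturbations, with widths shrinking by a factor of at least four. Summing the displacements gives $\|p^*\|\le R$.

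Choose $c_1$ small in terms of $\mu,l,\psi$. Each perturbation then changes $f_i''$ by a function that is bounded by $(l-\mu)/2$ and has modulus $\omega/2$. The latter holds because $\omega(w)\min\{1,r/w\}\le\omega(r)$. This change vanishes on the inner half of its window, which contains all later windows. At any point, therefore, at most one change is nonzero. Hence all these instances satisfy Assumptions 3 and 4.

For a $w$-flat instance, define the *exposure* of $U$ by
$$E_U(t)=\int_0^te^{t-s}\,\mathbf 1\big\{|\pi_i(s,z_i(s))-x_i^*|\le2w\text{ for some }i\in U\big\}\,ds.$$
Put $\tau=D/20$ and $\zeta=e^{-\tau}/(8N)$.

**Lemma 3 (Sensitivity):** Suppose $E_U(t)\le\zeta$, and let $z^\theta$ be the trajectory after perturbing $U$. Then
$$\|z^\theta(s)-z^{\theta'}(s)\|\le\zeta H|\theta-\theta'|\qquad(s\le t). \tag{19}$$
If agent $i_0$ is at distance at least $D/2$ from $U$, then also
$$\|z_{i_0}^\theta(s)-z_{i_0}^{\theta'}(s)\|\le\tfrac14H|\theta-\theta'|\qquad(s\le t+\tau). \tag{20}$$

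*Proof:* Write $d_i=\|z_i^\theta-z_i^{\theta'}\|$ and $\pi_i^\theta(s)=\pi_i(s,z_i^\theta(s))$. Let $\iota_i(s)$ be the indicator of the event that $i\in U$ and $|\pi_i^\theta(s)-x_i^*|\le w$. By (4), for $s_0\le s$,
$$d_i(s)\le d_i(s_0)+\int_{s_0}^s\Big(\max_{j\in\mathcal N_i}d_j+H|\theta-\theta'|\,\iota_i\Big). \tag{21}$$

For $\theta=0$, Grönwall's inequality and $E_U(t)\le\zeta$ give (19). In particular, every perturbed probe stays within $\zeta H\le w$ of the unperturbed one up to time $t$. For general $\theta$ and $s\le t$, the event $\iota_i(s)=1$ therefore implies $|\pi_i^0(s)-x_i^*|\le2w$. Grönwall's inequality now gives (19) in general.

Let $r\ge\max\{1,D/2\}$ be the distance from $i_0$ to $U$. Iterate (21) with $s_0=t$. The forcing term first reaches $i_0$ after $r+1$ integrations, so on $[t,t+\tau]$,
$$d_{i_0}\le H|\theta-\theta'|\Big(\zeta e^\tau+\sum_{j\ge r+1}\frac{\tau^j}{j!}\Big).$$
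Since $\tau\le r/10$, the sum is at most $\sum_{j\ge2}(e/10)^j<1/8$. Also $\zeta e^\tau\le1/16$. This proves (20). ■

Take two agents at distance $D$. Every agent is at distance at least $D/2$ from one of them. Hence there are an agent $i_0$ and a set $U_0$, with $|U_0|\ge N/2$, whose distance is at least $D/2$.

**Lemma 4 (Hiding the optimum again):** Consider a $w$-flat instance. Let $w'=c_2H$, where $c_2=\zeta e^{-\tau}/(32N^2)$. Let $E'$ denote exposure for the perturbed instance with width $w'$.

a) If $E_{\mathcal V}(t)\le\zeta$, some perturbation of $U_0$ gives $E'_{\{i_0\}}(t+\tau)\le\zeta$ and $E'_{\mathcal V}(t+\tau)\le2e^\tau$.

b) If $E_{\{i_0\}}(t)\le\zeta$ and $E_{\mathcal V}(t)\le2e^\tau$, some perturbation of $\{i_0\}$ gives $E'_{\mathcal V}(t)\le\zeta$.

*Proof:* Put $(t',Z)=(t+\tau,\{i_0\})$ in case a) and $(t',Z)=(t,\mathcal V)$ in case b).

Let $s\le t$ and suppose $|\pi_i^\theta(s)-x_i^*(\theta)|\le2w'$. By (18) and (19),
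$$|\pi_i^0(s)-x_i^*|\le2w'+H+\zeta H\le2w.$$
The indicator in $E'_{\mathcal V}$ is thus dominated by a function $\bar\iota$ that does not depend on $\theta$. It equals the indicator in $E_{\mathcal V}$ for $s\le t$, and one afterward. In both cases,
$$E'_{\mathcal V}(t')\le\int_0^{t'}e^{t'-s}\,\bar\iota(s)\,ds\le2e^\tau.$$

Fix $i\in Z$ and $s\le t'$, and let $\theta$ vary. In case a), the optimum $x_i^*(\theta)$ moves at speed at least $H/2$, while the probe is $(H/4)$-Lipschitz by (20). In case b), the optimum moves at speed at least $H/N$, while the probe is $\zeta H$-Lipschitz by (19). In either case, $\pi_i^\theta(s)-x_i^*(\theta)$ changes by at least $H|\theta-\theta'|/(4N)$ between $\theta$ and $\theta'$.

The set of $\theta$ for which this difference lies in $[-2w',2w']$ therefore has measure at most $16Nc_2$. It is empty when $\bar\iota(s)=0$. A union bound over $Z$ and Fubini's theorem give
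$$\int_0^1E'_Z(t')\,d\theta\le16N^2c_2\cdot2e^\tau=\zeta.$$
Some $\theta$ thus has $E'_Z(t')\le\zeta$. ■

### B. The Optimal Gain Budget

*Proof of Theorem 3:* All exposures vanish at time zero. Apply parts a) and b) of Lemma 4 alternately, $k=\lceil t/\tau\rceil$ times each. This produces a $w_{2k}$-flat instance with $E_{\mathcal V}(k\tau)\le\zeta$, where
$$w_{j+1}=c_1c_2\,w_j\min\{1,\omega(w_j)\}.$$

Perturb $\{i_0\}$ once more, with $\theta=0$ and with $\theta=1$. By (18), the two optima differ by at least $H/2$. By (19), the two allocations at time $t$ differ by at most $H/16$. Hence $\varepsilon\ge H/8\ge w_{2k+1}$.

Let $u_j=\ln(1/w_j)$ and $a=\ln(1/(c_1c_2))$. Then $u_{j+1}-u_j\le a+\varphi(u_j)$. By (1),
$$J_\omega(w_{j+1})-J_\omega(w_j)\le1+a/\varphi(u_j)\le1+a.$$
Summing over $j\le2k$ proves the first assertion.

If $\omega(0+)=0$, then $\varphi(u_j)\to\infty$, so all but $C$ of these increments are at most two. Thus $J_\omega(\varepsilon)\le4k+C\le80\,\mathcal B(t)/D+C$, which gives (17). ■

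Theorems 1 and 3 determine the least budget that guarantees accuracy $\varepsilon$ for (16) under Assumptions 2–4. Table I lists three cases. The constants in its first row may depend on the graph; those in the other rows do not.

**TABLE I. Optimal Asymptotic Worst-Case Performance for Economic Dispatch**

| Hessian modulus near zero | Least budget as $\varepsilon\to0$ | Best error at gain one as $t\to\infty$ |
|---|---|---|
| $l$ (no restriction) | $\Theta(\ln(1/\varepsilon))$ | $\exp(-\Theta(t))$ |
| $\exp(-\sqrt{\ln(1/r)})$ | $\Theta(D\sqrt{\ln(1/\varepsilon)})$ | $\exp(-\Theta(t^2/D^2))$ |
| $Mr^\alpha$, $0<\alpha\le1$ | $\Theta(D\alpha^{-1}\ln\ln(1/\varepsilon))$ | $\exp(-e^{\Theta(\alpha t/D)})$ |

**Corollary 1 (Threshold for a hyper-exponential rate):** Under Assumption 2, the following are equivalent.

a) There are a dynamics (4) with bounded gain, a fixed initial state, and constants $d_1,d_2>0$ such that $\|x(t)-x^*\|\le d_1e^{-d_2t^2}$ for all $t\ge0$ and all instances of (16) satisfying Assumptions 3 and 4.

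b) For some $a>0$ and all small $r$, $\omega(r)\le\exp(-a\sqrt{\ln(1/r)})$.

*Proof:* By Theorem 3, a) implies $J_\omega(e^{-u})=O(\sqrt u)$ as $u\to\infty$. Since $J_\omega(e^{-u})\ge u/\varphi(u)$, the function $\varphi$ grows at least as fast as a positive multiple of $\sqrt u$. This gives b).

Conversely, b) gives $\varphi(u)\ge a\sqrt u$ for large $u$, and hence $J_\omega(e^{-u})=O(\sqrt u)$. Theorem 1, applied with the zero initial state, then yields a). ■

**Remark 3:** A gain proportional to $t$ provides a budget of order $t^2$. By the first row of Table I, the order $t^2$ in the exponent of [1] cannot be improved by any dynamics (4) with that gain under its assumptions on the costs. Under the hypotheses of (12), running (9) on the same clock $t^2/2$ gives an error at most $\exp(-e^{\Omega(t^2)})$.

## VI. Conclusions

Distributed resource allocation can be solved faster than exponentially by a uniformly Lipschitz gradient dynamics with bounded states. This holds when the Hessians have a known modulus of continuity tending to zero, the solution has a known bound, and the auxiliary states start at zero. The construction replaces the erasure of old iterates by their exact recomputation. For economic dispatch, its gain budget is optimal up to a constant factor in both the accuracy and the network diameter.

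The results concern ideal real-valued dynamics. The constants have not been optimized, and initialization errors add an exponentially decaying term that no bounded-gain design can avoid. The construction also uses rounding maps with ever finer steps. Whether the same rates are attainable when the second derivatives of the vector field must also stay bounded is left open.

## References

[1] W.-T. Lin, Y.-W. Wang, C. Li, and X. Yu, "Distributed resource allocation via accelerated saddle point dynamics," *IEEE/CAA J. Autom. Sinica*, vol. 8, 2021.

[2] P. Yi, Y. Hong, and F. Liu, "Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems," *Automatica*, vol. 74, 2016.

[3] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

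[4] G. Chen and Z. Li, "A fixed-time convergent algorithm for distributed convex optimization in multi-agent systems," *Automatica*, vol. 95, 2018.

[5] Y. Song, Y. Wang, J. Holloway, and M. Krstić, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[6] A. Wibisono, A. C. Wilson, and M. I. Jordan, "A variational perspective on accelerated methods in optimization," *Proc. Natl. Acad. Sci.*, vol. 113, 2016.

[7] K. Ushiyama, S. Sato, and T. Matsuo, "Essential convergence rate of ordinary differential equations appearing in optimization," arXiv:2206.02599, 2022.

[8] M. Muehlebach and M. I. Jordan, "Continuous-time lower bounds for gradient-based algorithms," arXiv:2002.03546, 2020.

[9] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

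[10] D. F. Davidenko, "On a new method of numerical solution of systems of nonlinear equations," *Dokl. Akad. Nauk SSSR*, vol. 88, 1953.

[11] J. Zhang, K. You, and T. Başar, "Distributed adaptive Newton methods with global superlinear convergence," arXiv:2002.07378, 2020.

[12] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.

[13] C. H. Bennett, "Logical reversibility of computation," *IBM J. Res. Develop.*, vol. 17, 1973.

[14] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[15] P. A. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bull. Amer. Math. Soc.*, vol. 71, 1965.

[16] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, "Strengths and weaknesses of quantum computing," *SIAM J. Comput.*, vol. 26, 1997.

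[17] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Commun. Math. Phys.*, vol. 28, 1972.

[18] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[19] S. S. Du and W. Hu, "Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity," in *Proc. AISTATS*, 2019.
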